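# On the error bound for an iterative classifier learned from positive and unlabeled examples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Zheng, Shen and Wang (2022) state an error bound for a ψ-learning classifier that is repeatedly refitted to its own labels. According to the bound, the iteration can raise an inaccurate initial classifier to the supervised rate of convergence. We show that the bound is false, so it has no proof at full strength. The counterexample uses linear classifiers and a distribution on three points. We then give a short proof of a corrected theorem for the same algorithm. Under a condition on the ratio of the sample sizes, the final ψ-regret is at most a constant multiple of the penalized initial ψ-regret plus the supervised rate, whatever the number of iterations. The supervised rate itself follows when the sample sizes are comparable and the initial fit is correctly weighted.

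*Key words and phrases:* Bayesian regret, counterexample, ψ-learning, PU learning, self-training.

## 1 Introduction

In learning from positive and unlabeled (PU) examples, one sample comes from the positive class and another from the whole population. A natural strategy is to fit a classifier that treats the second sample as negative, relabel that sample with the fitted classifier, and repeat. Liu, Zheng, Shen and Wang (2022), henceforth LZSW, study such a scheme. Their main result, Theorem 3, asserts that $K$ iterations reduce an initial regret $d$ to $d^{\max(1,B^K)}$, down to the supervised rate, for an explicit constant $B$.

Several lines of earlier work bear on this assertion. The initial fit is a version of the biased SVM of Liu et al. (2003), and the framework of LZSW follows Shen et al. (2003) and Wang, Shen and Pan (2009). Du Plessis, Niu and Sugiyama (2014) show that a ramp loss, weighted by the class prior, removes the bias of treating unlabeled data as negative. Niu et al. (2016) give risk bounds for that estimator. The prior itself is not identifiable without further assumptions (Blanchard, Lee and Scott, 2010). Gong et al. (2018) and Oymak and Gulcu (2020) describe other settings in which relabeling brings no improvement. Closest to our proof is Kumar, Ma and Liang (2020), who show that the ramp loss of population self-training on a fixed distribution grows at most linearly in the number of rounds. We know of no earlier correction or alternative proof of the theorem of LZSW.

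Our aim was a simpler proof of that theorem. **This cannot be achieved for the theorem as stated, because it is false**, as is its Corollary 1. We disprove both and prove a replacement. The replacement has an additional assumption, loses a constant factor, and claims no gain from iterating. Its proof needs a single concentration event, after which the argument is deterministic. Only the first refit has to be analyzed, because the stopping rule controls all later ones.

Section 2 describes the algorithm. Section 3 presents the counterexample, the corrected theorem and an application. Section 4 compares the two theorems, and the Appendix contains the proofs.

## 2 Methodology

### 2.1 Weighted ψ-Learning

Let $Y\in\{-1,1\}$, $p(x)=P(Y=1\mid X=x)$ and $\pi=P(Y=1)>0$. There are $n_l\ge1$ labeled positive and $n_u\ge1$ unlabeled observations. Put $n=n_l+n_u$ and $t=n_l/n_u$, and write $\mathbb L$ and $\mathbb U$ for averages over the two samples.

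Let $\mathcal F$ be a class of decision functions, $J:\mathcal F\to[0,\infty)$ a penalty, and $\psi(z)=\min\{1,(1-z)_+\}$. For a label vector $\mathbf y$ with $n_+$ positive and $n_-$ negative entries, define

$$
S(f,\mathbf y)=\frac1{n_+}\sum_{y_i=1}\psi(f(x_i))+\frac1{n_-}\sum_{y_i=-1}\psi(-f(x_i))+\frac{J(f)}C ,
$$

where an empty average is zero. This is the cost (2.2) of LZSW divided by its tuning parameter $C$. We set $\lambda=1/C$ and $\operatorname{sign}(0)=1$, and assume that the minimizers below exist.

### 2.2 The Iteration

**Algorithm 1** (LZSW).

*Step 1.* Choose $\hat f^{(0)}\in\mathcal F$.

*Step 2.* Let $\mathbf y^k$ equal $1$ on the labeled sample and $\operatorname{sign}(\hat f^{(k)})$ on the unlabeled sample. Put $S_k=S(\hat f^{(k)},\mathbf y^k)$, and let $\hat f^{(k+1)}$ minimize $S(\cdot,\mathbf y^k)$ over $\mathcal F$.

*Step 3.* Stop if $S_{k+1}>S(\hat f^{(k+1)},\mathbf y^k)$ or $|S_{k+1}-S_k|\le\varepsilon S_k$, where $0<\varepsilon<1$ is a given tolerance. Otherwise repeat Step 2. The output $\hat f_C=\hat f^{(K)}$ is the last function computed.

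The algorithm stops. Otherwise $S_k$ would decrease strictly, with $S_{k+1}\le\min_fS(f,\mathbf y^k)\le S_k$, although there are only finitely many labelings.

In Step 1, LZSW treat all unlabeled observations as negative, without specifying the class weights. We therefore consider minimizers of

$$
R_\omega(f)=\omega\,\mathbb L\psi(f)+\mathbb U\psi(-f)+J(f)/C,\qquad\omega>0. \tag{2.1}
$$

The choice $\omega=1$ corresponds to $S$. The choice $\omega=2\pi$ is that of du Plessis, Niu and Sugiyama (2014), and it also appears in the tuning criterion of LZSW.

## 3 Statistical Learning Theory

### 3.1 Assumptions and the Stated Bound

Let $\bar f=\operatorname{sign}(2p-1)$ be the Bayes rule, $Z=(X,Y)$ and $V(f,Z)=\psi(Yf(X))$. The regret and the ψ-regret are

$$
e(f)=P(Y\ne\operatorname{sign}f(X))-P(Y\ne\bar f(X)),\qquad e_V(f)=E\{V(f,Z)-V(\bar f,Z)\}.
$$

Write $H_B(u,\mathcal G)$ for the logarithm of the least number of brackets of $L_2$-width at most $u$ that cover $\mathcal G$. An integral over an empty range is zero. The assumptions of LZSW are as follows.

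**Assumption A1.** The observations are independent. The labeled ones have the law of $X$ given $Y=1$, and the unlabeled ones have the law of $X$.

**Assumption A2.** Some $f^*=f_n^*\in\mathcal F$ satisfies $e_V(f^*)\le\eta_n$, where $\eta_n\to0$.

**Assumption A3.** There are positive constants $\alpha,\beta,\zeta,a_0,a_1,a_2,\delta_0$ such that, whenever $f\in\mathcal F$ and $e_V(f)\le\delta\le\delta_0$,

$$
e(f)\le a_0\delta^\alpha,\qquad\|\operatorname{sign}f-\bar f\|_1\le a_1\delta^\beta,\qquad\operatorname{Var}\{V(f,Z)-V(\bar f,Z)\}\le a_2\delta^\zeta .
$$

Put $\bar\beta=\min(1,\beta)$, $\bar\zeta=\min(1,\zeta)$, $J^*=\max\{1,J(f^*)\}$ and

$$
\mathcal F(k)=\{V(f,\cdot)-V(f^*,\cdot):f\in\mathcal F,\ J(f)\le kJ^*\}.
$$

**Assumption A4.** There are positive constants $a_3,a_4,a_5$ and a sequence $\varepsilon_n>0$ such that, for all $k\ge2$ and $N=\min\{\varepsilon_n^2+\lambda(k/2-1)J^*,1\}$,

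$$
\int_{a_4N}^{a_3^{1/2}N^{\bar\zeta/2}}H_B^{1/2}(u,\mathcal F(k))\,du\le a_5n^{1/2}N .
$$

**Remark 1.** On three points we follow the proof in LZSW rather than their statement.

- They announce $\lambda=(nC)^{-1}$, but their display (A.2) uses $\lambda=1/C$.
- They define $\mathcal F(k)$ by $J(f)\le k$, but apply A4 to sets on which $J(f)$ is bounded by multiples of $J^*$.
- Their use of Shen and Wong (1994) requires $a_3$ to be large and $a_4,a_5$ to be small.

Our counterexample is valid under either reading of each point.

Let $\delta_n^2=\min\{\max(\varepsilon_n^2,4\eta_n),1\}$ and $B=2\beta\zeta/\{1+\max(0,1-\beta)\}$. For $\rho_n>0$, write $d_n$ for the quantity $\rho_n(\delta_n^{(0)})^2$ of LZSW. Their Theorem 3 asserts that, under A1–A4 and $4\lambda J^*\le\delta_n^2$, there are constants $a_6,a_7>0$ with

$$
\begin{aligned}
&P\Big(e(\hat f_C)\ge a_0\max\{\delta_n^{2\alpha},d_n^{\alpha\max(1,B^K)}\}\Big)\\
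&\quad\le P\big(e_V(\hat f^{(0)})\ge d_n\big)+24K\exp\{-a_6n_l(\lambda J^*)^{2-\bar\zeta}\}\\
&\qquad+24K\exp\big\{-a_7n_u\big(r_n-a_1\rho_n^\beta d_n^{\beta\min(1,B^K)}\big)(\lambda J^*)^{2-\bar\zeta}\big\}+K\rho_n^{-\beta}.
\end{aligned}\tag{3.1}
$$

Here $r_n$ is the sample proportion of truly negative observations. The constants must not depend on $n$, since otherwise the right side could always be made larger than one.

### 3.2 A Counterexample

Fix $0<\kappa\le0.01$ and consider the following distribution.

| $x$ | $-2$ | $0$ | $2$ |
|---|---|---|---|
| $P(X=x)$ | $0.9-\kappa$ | $\kappa$ | $0.1$ |
| $p(x)$ | $0$ | $0.4$ | $0.6$ |

Take $\mathcal F=\{b_0+bx:b_0,b\in\mathbb R\}$, $J(f)=b^2/2$ and $C=n$. Then $e_V(x-1)=0$, whereas $e(x+1)=e_V(x+1)=0.2\kappa$.

**Theorem 1.** *For any $a_3,a_4,a_5>0$ and all large $n$, this example satisfies A1–A4 with*

$$
\alpha=\beta=\zeta=1,\qquad(a_0,a_1,a_2)=(1,10,5),\qquad\delta_n^2=4\lambda J^*=n^{-1/2}.
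$$

*In particular, $B=2$.*

*(a) Let $t$ tend to a limit in $(0,1]$, and let $\hat f^{(0)}$ minimize $R_1$. With probability tending to one, $\hat f^{(0)}=\hat f_C=x+1$ and $K=1$. For $\rho_n=10$ and $d_n=0.3\kappa$, the left side of (3.1) tends to $1$ and the right side to $0.1$.*

*(b) Let $t=1$. With probability tending to one, every $\hat f^{(0)}$ with the Bayes signs at $\pm2$ leads to $\hat f_C=x+1$ and $K\le2$, and the minimizer of $R_{2\pi}$ is $x-1$. For this initial classifier, $\rho_n=n^{1/4}$ and $d_n=n^{-1/2}$, the left side of (3.1) tends to $1$ and the right side to $0$.*

Since $K$ and $r_n$ are random, the limits of the right side are in probability. In (a), the promised improvement does not occur. In (b), the iteration destroys an exactly optimal classifier. This also contradicts Corollary 1 of LZSW, which would give $e(\hat f_C)=O_p(n^{-1/2})$.

**Remark 2.** The proof in LZSW assumes, as if without loss of generality, that the class-conditional excess loss is at least a positive multiple of $e_V$. For $f=x+1$, the excess loss given $Y=1$ is $-0.4\kappa/\pi<0$, although $e_V(f)>0$.

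**Remark 3.** A different iteration would not repair (a). Replacing $p$ by $5p/3$ leaves the law of the data unchanged but makes the Bayes label at $0$ positive. The function $x+1$ has ψ-regret at most $0.2\kappa$ under both distributions. Any classifier computed from the data alone mislabels $0$ with probability at least $1/2$ under one of them, and its regret is then at least $0.2\kappa$. Thus no such procedure can reduce regret of order $\kappa$ to order $\kappa^2$ under both.

### 3.3 A Corrected Theory

In Theorem 1(b), the labeled positives outweigh the pseudo-negatives at a point whose Bayes label is negative. The next condition excludes this. Let $q=P(\bar f(X)=1)$.

**Assumption A5.** We have $0<q<1$, and $t\le\tau$ for a constant $\tau$ with $\tau(1-q)<2\pi(\tau+q)$.

The last inequality holds for every $\tau$ if $\pi\ge1/2$. For any $\pi$, it holds when $\tau$ is small, that is, when most observations are unlabeled. Theorem 1(b) shows that it cannot be deleted from the next theorem. Theorem 1(a) with $t\le\tau=0.01$ satisfies A5, so A5 does not restore the exponent $B^K$.

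**Theorem 2.** *Assume A1–A5 and $4\lambda J^*\le\delta_n^2$, with $a_3$ sufficiently large and $a_4,a_5$ sufficiently small. There is a constant $c$ such that, outside an event of probability at most*

$$
\xi_n=c\exp\{-n\delta_n^{2(2-\bar\zeta)}/c\},
$$

*every choice of $\hat f^{(0)}\in\mathcal F$ gives*

$$
e_V(\hat f_C)\le c\,\varepsilon^{-2}\{e_V(\hat f^{(0)})+\lambda J(\hat f^{(0)})+\delta_n^2\}. \tag{3.2}
$$

*Consequently, after enlarging $c$, for all $d>0$,*

$$
P\big(e(\hat f_C)\ge c\,\varepsilon^{-2\alpha}\max(\delta_n^2,d)^\alpha\big)\le P\big(e_V(\hat f^{(0)})+\lambda J(\hat f^{(0)})\ge d\big)+\xi_n. \tag{3.3}
$$

*The constant $c$ and the requirements on $a_3,a_4,a_5$ depend only on $\pi,q,\tau$ and the constants in A3.*

For the initial fits (2.1), the penalty term can be eliminated.

**Corollary 1.** *In Theorem 2, suppose also that $t\ge\tau_0>0$ and that $\hat f^{(0)}$ minimizes $R_\omega$. Allow the constants and requirements to depend on $\tau_0$ and $\omega$.*

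*(a) For all $d>0$,*

$$
P\big(e(\hat f_C)\ge c\,\varepsilon^{-2\alpha}\max(\delta_n^2,d)^{\alpha\bar\beta}\big)\le P\big(e_V(\hat f^{(0)})\ge d\big)+\xi_n .
$$

*(b) If $\omega=2\pi$, then $P\big(e(\hat f_C)\ge c\,\varepsilon^{-2\alpha}\delta_n^{2\alpha}\big)\le\xi_n$.*

Part (b) gives the supervised rate sought by LZSW, with no condition on $B$ or $K$. For balanced classes, it applies to the default weight $\omega=1$.

### 3.4 A Theoretical Example

In the example of LZSW, the relevant covariate has density $(1+\theta_1)|x|^{\theta_1}/2$ on $[-1,1]$, and $2p(x)-1=\operatorname{sign}(x)|x|^{\theta_2}$, with $\theta_1,\theta_2>0$. The class $\mathcal F$ consists of the affine functions of this covariate. Since $\pi=q=1/2$, A5 holds for every $\tau$. A2 holds with $f^*(x)=nx$ and $\eta_n=1/n$.

Splitting at $|X|=s$ and using Lemma 1(a) below gives

$$
E\psi(\bar ff)\le s^{1+\theta_1}+s^{-\theta_2}e_V(f).
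$$

Optimizing over $s$ and using the same lemma yields A3 with $\alpha=1$ and $\beta=\zeta=(1+\theta_1)/(1+\theta_1+\theta_2)$.

For A4, a parameter grid of size polynomial in $1/u$ brackets the losses with slope $|b|\le u^{-2}$ to width $u$. For larger slopes, the losses are step functions outside an interval of length $2u^2$, so $O(u^{-2})$ brackets of width $O(u)$ suffice. Thus $H_B(u,\mathcal F(k))=O(\log(2/u))$ for $u\le1$, uniformly in $k$. Hence A4 holds with $\varepsilon_n^2$ a large multiple of $(\log n/n)^{1/(2-\beta)}$.

Take $\lambda=\delta_n^2/(4J^*)$, $\omega=1$, $n_l\asymp n_u$ and a fixed tolerance. Corollary 1(b) gives

$$
e(\hat f_C)=O_p\Big((\log n/n)^{(1+\theta_1+\theta_2)/(1+\theta_1+2\theta_2)}\Big)
$$

for all $\theta_1,\theta_2$. We do not obtain the faster rate $n^{-1}\log n$ that LZSW state for $B>1$.

## 4 Discussion

Compared with (3.1), the bound (3.3) requires A5 and the conventions of Remark 1. It also includes the initial penalty, has a tolerance-dependent constant, and omits the exponent $B^K$. Theorem 1 shows that an added condition is needed and that the exponent must go. We do not claim that the factor $\varepsilon^{-2}$ is optimal.

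In other respects, (3.3) is stronger. It contains none of $K$, $\rho_n$ and $r_n$, and its exponential term involves the total sample size. Moreover, the proof uses Step 2 only through $S(\hat f^{(k+1)},\mathbf y^k)\le S_k$. It therefore covers any terminating run in which the nonconvex problem is handled by a descent method started at the current iterate.

## Appendix

### A. Proofs

The letter $c$ denotes constants that may change from line to line. Put

$$
W_f(x,y)=\psi(yf(x))-\psi(y\bar f(x)),\qquad W_f^\pm=W_f(\cdot,\pm1),\qquad\Delta_f=pW_f^++(1-p)W_f^- .
$$

Then $e_V(f)=E\Delta_f(X)$.

**Lemma 1.** *For any functions $f,h$, with $g=\operatorname{sign}h$, the following hold pointwise.*

*(a) $|W_f^\pm|\le\psi(\bar ff)$, $\ \Delta_f\ge|2p-1|\psi(\bar ff)$ and $\Delta_f\ge\max(p,1-p)\psi(|f|)$.*

*(b) $\Delta_f\le2pW_f^++W_f^-\le2\Delta_f$.*

*(c) $\Delta_f\le\Delta_h+\psi(gf)$.*

*(d) $2p\{\psi(h)-\psi(f)\}\le3\Delta_h+\mathbf 1(g=-1)\psi(-f)$.*

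**Proof.** The identity $\psi(z)+\psi(-z)=1+\psi(|z|)$ gives $W_f^++W_f^-=\psi(|f|)$. Also, $W_f(x,\bar f(x))=\psi(\bar ff)\ge\psi(|f|)$. Hence

$$
\Delta_f=|2p-1|\psi(\bar ff)+\min(p,1-p)\psi(|f|),
$$

and (a) follows. Part (b) follows from (a) and $2pW_f^++W_f^-=\Delta_f+p\psi(|f|)$.

For (c), we have $\psi(yf)\le\psi(yh)+\psi(gf)$, since either $y=g$ or $\psi(yh)=1$. Now average over $y$ given $x$.

For (d), put $T=\psi(|h|)+\mathbf 1(g=-1)\psi(-f)$. Using $1-\psi(z)\le\psi(-z)$ in each of the cases $g=\pm1$, we find that both $\psi(h)-\psi(f)$ and $\psi(-f)-\psi(-h)$ are at most $T$. Averaging these with weights $p$ and $1-p$ gives

$$
2p\{\psi(h)-\psi(f)\}-\Delta_h+\Delta_f\le T.
$$

By (a), $\Delta_f\ge0$ and $\psi(|h|)\le2\Delta_h$, which proves (d). ∎

**Proof of Theorem 1.** *The assumptions.* Since $|2p-1|\ge1/5$, Lemma 1(a) gives $e(f)\le e_V(f)$ and $E\psi(\bar ff)\le5e_V(f)$. Both $\mathbf 1(\operatorname{sign}f\ne\bar f)$ and $W_f^2$ are at most $\psi(\bar ff)$, so A3 holds with the stated constants.

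The two conventions for $\lambda$ give $\lambda=n^{-1}$ or $n^{-2}$. In either case take $f^*=s_n(x-1)$, where $s_n>0$ and $2\lambda s_n^2=n^{-1/2}$. For large $n$, we have $e_V(f^*)=0$ and $4\lambda J^*=n^{-1/2}$. Set $4\eta_n=\varepsilon_n^2=n^{-1/2}$.

The entire loss class lies in $[0,1]^6$, so $H_B(u,\mathcal F(k))\le6\log(1+1/u)$ under either definition of $\mathcal F(k)$. As $N\ge n^{-1/2}$, the integral in A4 divided by $N$ is $O(n^{1/4}\sqrt{\log n})$, uniformly in $k$. This proves A4.

*The minimizers.* Each cost to be minimized has the form

$$
\sum_{x\in\{-2,0,2\}}\{w_x^+\psi(f(x))+w_x^-\psi(-f(x))\}+\frac{b^2}{2n}.
$$

Suppose that the differences $w_x^+-w_x^-$ have signs $(s_{-2},s_0,s_2)=(-1,s,1)$ and absolute values at least $1/n$. We claim that $x+s$ is the unique minimizer.

Subtract $\sum_x\min(w_x^+,w_x^-)$ from the cost and multiply by $n$. The result equals $1/2$ at $x+s$, and in general it is at least

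$$
\sum_x\psi(s_xf(x))+b^2/2 .
$$

For $b>1$, this exceeds $1/2$. Two adjacent support points have signs $-1$ and $1$, so the sum is at least $\min(1,2-2b)$. For $b<1$, the display is therefore at least $\min\{1,(2-b)^2/2\}>1/2$. For $b=1$, it equals $1/2$ only if all three losses vanish, which forces $f=x+s$. This proves the claim.

Note that $0.06<\pi\le0.064$ and that, almost surely, no labeled observation equals $-2$. By the law of large numbers, the differences $w_x^+-w_x^-$ have nonzero limits in each of the following cases. The claim therefore applies with probability tending to one.

1. For $R_1$, the limits are $P(X=x)\{p(x)/\pi-1\}$. The minimizer is $x+1$.
2. For $R_{2\pi}$, they are $P(X=x)\{2p(x)-1\}$. The minimizer is $x-1$.
3. For a refit with pseudo-labels $(-,+,+)$, each support point carries only one label. The minimizer is $x+1$.
4. For a refit with pseudo-labels $(-,-,+)$ and $t=1$, the points $\pm2$ each carry only one label. At $0$, we have $w_0^+\to0.4\kappa/(1.1\pi)>5\kappa$ and $w_0^-\to\kappa/0.9$. The minimizer is again $x+1$.

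With its own pseudo-labels, $x+1$ has zero loss, so the first test of Step 3 is never triggered. The second test is triggered when an iterate repeats. This proves the assertions about $\hat f^{(0)}$, $\hat f_C$ and $K$.

*The two sides of (3.1).* Since $K\ge1$, the threshold on the left is at most $\max(n^{-1/2},d_n^2)$, which is eventually below $0.2\kappa$. The left side therefore tends to one.

On the right, the first term tends to zero. Also, $r_n>0.4$ with probability tending to one, whether its denominator is $n_u$ or $n$, while $a_1\rho_nd_n\le0.3$ for large $n$. Since $n_l\lambda J^*$ and $n_u\lambda J^*$ tend to infinity, both exponential terms tend to zero. The remaining term $K/\rho_n$ tends to $0.1$ in (a) and to $0$ in (b). ∎

From now on, the hypotheses of Theorem 2 are in force. We may assume $\delta_n<1$, since regrets are at most one. The quantities in A3 are bounded, so its inequalities extend to all $\delta$ with larger constants. We also have $\psi(\bar ff)\le\mathbf 1(\operatorname{sign}f\ne\bar f)+2\Delta_f$. Hence, for all $f\in\mathcal F$,

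$$
e(f)\le c\,e_V(f)^\alpha,\qquad E\psi(\bar ff)\le c\,e_V(f)^{\bar\beta},\qquad EW_f^2\le c\,e_V(f)^{\bar\zeta}. \tag{A.1}
$$

Define $\mathcal E(f)=e_V(f)+\lambda J(f)+\delta_n^2$.

**Lemma 2.** *Fix $0<\gamma\le1/2$. Suppose that $a_3$ is large enough and $a_4,a_5$ are small enough, depending on $\gamma$. With probability at least $1-\xi_n$, where $c$ may depend on $\gamma$, we have $|\mathbb U\mathbf 1(\bar f=1)-q|\le\gamma$ and, for all $f\in\mathcal F$,*

$$
\max\Big\{|\mathbb U\Delta_f-e_V(f)|,\ \ |\mathbb U\psi(\bar ff)-E\psi(\bar ff)|,\ \ t\,\big|\mathbb LW_f^+-\pi^{-1}\mathbb U(pW_f^+)\big|\Big\}\le\gamma\,\mathcal E(f). \tag{A.2}
$$

**Proof.** We apply the standard peeling argument to the following Bernstein inequality with bracketing, which is the uniformly bounded case of van de Geer (2000, Theorem 5.11).

> There is a universal $c_0\in(0,1/2]$ with the following property. Let $X_1,X_2,\ldots$ be i.i.d., and let every $g\in\mathcal G$ satisfy $|g|\le1$ and $\|g\|_2\le\sigma$. If $0<z\le\sigma^2$ and $\int_{c_0z}^\sigma H_B^{1/2}(u,\mathcal G)\,du\le c_0n^{1/2}z$, then, for $m=n$ and with $P^*$ denoting outer probability,
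> $$P^*\Big(\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i\le m}\{g(X_i)-Eg\}\Big|>z\Big)\le c_0^{-1}\exp(-c_0nz^2/\sigma^2).\tag{A.3}$$

The same hypotheses give (A.3) for $1\le m<n$. To see this, put $s=m/n$ and apply the inequality with $(m,z/s,\sigma/\sqrt s)$ in place of $(n,z,\sigma)$. Since $H_B$ is nonincreasing, a change of variable bounds the new integral by $s^{-1/2}$ times the old one, and hence by $c_0m^{1/2}z/s$.

The functions $\Delta_f$, $\psi(\bar ff)$, $pW_f^+$ and $W_f^+$ are the images of $w=W_f$ under the maps

$$
E(w\mid X=x),\qquad w(x,\bar f(x)),\qquad p(x)w(x,1),\qquad w(x,1).
$$

Use the unlabeled law for the first three and the labeled law for the last. Each map is linear, preserves order, and has $L_2$ operator norm at most $M=\max(2,1/\pi)^{1/2}$. It therefore takes brackets of width $u$ to brackets of width at most $Mu$.

Fix one of the maps, and put $\gamma'=\gamma/\{2(1+\tau)(1+\tau/\pi)\}$. For $r=2^j\delta_n^2$ with $j\ge1$, let $\mathcal G_r$ be the image of $\{W_f:\mathcal E(f)\le r\}$, and take $z=\gamma'r$. By (A.1), we may take $\sigma^2=c_1r^{\bar\zeta}$ with a constant $c_1\ge2$.

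A deviation larger than $2$ is impossible, so assume $z\le2$. Then $z\le\sigma^2$. In A4, take $k=r/(\lambda J^*)\ge8$, which gives $\gamma'r/4\le N\le r$. Since $H_B(Mu,\mathcal G_r)\le H_B(u,\mathcal F(k))$, the entropy hypothesis of (A.3) holds provided that

$$
a_3\ge4c_1/\gamma',\qquad\max(a_4,a_5)\le c_0\gamma'/M .
$$

The probability in (A.3) is then at most $c_0^{-1}\exp\{-jn\delta_n^{2(2-\bar\zeta)}/c\}$. A union bound over $j$ and the four maps gives a probability of the form $\xi_n$.

Outside this event, choose for each $f$ the least $j\ge1$ with $\mathcal E(f)\le r$, so that $r\le2\mathcal E(f)$. Each of the four centered sums, divided by $n_u$, is then at most $2(1+\tau)\gamma'\mathcal E(f)$ in absolute value. This gives (A.2), because $\mathbb LW_f^+$ and $\pi^{-1}\mathbb U(pW_f^+)$ have the same mean. Finally, by Hoeffding's inequality, $|\mathbb U\mathbf 1(\bar f=1)-q|>\gamma$ has probability at most $2\exp(-2n_u\gamma^2)$, which is absorbed into $\xi_n$. ∎

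**Proof of Theorem 2.** Work on the event of Lemma 2, for a small constant $\gamma$ fixed below. Write $f_k=\hat f^{(k)}$, $g_k=\operatorname{sign}f_k$, $\mathcal E_k=\mathcal E(f_k)$ and

$$
q_k=\mathbb U\mathbf 1(g_k=1),\qquad u_k=\mathbb U\psi(g_kf_{k+1})+\lambda J(f_{k+1}).
$$

We accumulate the losses on the pseudo-labels, in the spirit of Kumar, Ma and Liang (2020). For $k\ge1$, Lemma 1(c) gives $\mathbb U\Delta_{f_k}+\lambda J(f_k)\le\mathbb U\Delta_{f_0}+\sum_{j<k}u_j$. By (A.2),

$$
\mathcal E_k\le3\mathcal E_0+2\sum_{j<k}u_j. \tag{A.4}
$$

If $\mathcal E_0>\gamma$, then (3.2) follows from $e_V\le1$. So assume $\mathcal E_0\le\gamma$. It suffices to show that $\sum_{k<K}u_k\le c\,\varepsilon^{-2}\mathcal E_0$.

*The first refit.* By Lemma 2 and (A.1),

$$
|q_0-q|\le\gamma+\mathbb U\psi(\bar ff_0)\le2\gamma+c\gamma^{\bar\beta},
$$

where this $c$ does not depend on $\gamma$. By A5 and continuity, there is $\mu\in(0,1)$, depending only on $\pi,q,\tau$, such that for all small $\gamma$,

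$$
\mu\le t+q_0\le\frac1\mu,\qquad1-q_0\ge\mu,\qquad\frac1{1-q_0}-\frac t{2\pi(t+q_0)}\ge\mu. \tag{A.5}
$$

Here we used that $t/(t+q_0)$ increases with $t$. Fix such a $\gamma\le\mu^2/4$, and put

$$
v_\pm=\mathbb U\{\mathbf 1(g_0=\pm1)\psi(\pm f_1)\},\qquad\Gamma=\frac t{t+q_0}\,\mathbb L\{\psi(f_0)-\psi(f_1)\}.
$$

Thus $u_0=v_++v_-+\lambda J(f_1)$, and $\Gamma$ is the gain on the labeled sample. Since $\mathbb U\psi(|f_0|)\le2\mathbb U\Delta_{f_0}\le3\mathcal E_0$,

$$
S_0\le\frac t{t+q_0}\,\mathbb L\psi(f_0)+c\,\mathcal E_0. \tag{A.6}
$$

The descent inequality $S(f_1,\mathbf y^0)\le S_0$ therefore gives

$$
\frac{v_+}{t+q_0}+\frac{v_-}{1-q_0}+\lambda J(f_1)\le\Gamma+c\,\mathcal E_0. \tag{A.7}
$$

On the other hand, (A.2), Lemma 1(d) and (A.4) give

$$
\Gamma\le\frac{t\,(v_-+3\mathbb U\Delta_{f_0})}{2\pi(t+q_0)}+\frac\gamma\mu(\mathcal E_0+\mathcal E_1)\le\frac{t\,v_-}{2\pi(t+q_0)}+c\,\mathcal E_0+\frac\mu2u_0. \tag{A.8}
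$$

Substitute (A.8) into (A.7) and use (A.5). The result is $\mu u_0\le c\,\mathcal E_0+\mu u_0/2$. Hence $u_0\le c\,\mathcal E_0$, and then $\Gamma\le c\,\mathcal E_0$ by (A.8). This settles the case $K=1$.

The first refit also lowers the cost only slightly. We have $S_1\ge t\,\mathbb L\psi(f_1)/(t+q_1)$ and $|q_1-q_0|\le\mathbb U\mathbf 1(g_1\ne g_0)\le u_0$. By (A.6),

$$
S_0-S_1\le c\,\mathcal E_0+\Gamma+\Big|\frac t{t+q_0}-\frac t{t+q_1}\Big|\le c\,\mathcal E_0+\Gamma+\frac{u_0}\mu\le c\,\mathcal E_0. \tag{A.9}
$$

*The later refits.* Suppose $K\ge2$. For $k\le K-2$, neither stopping test was triggered, so $S_{k+1}\le S(f_{k+1},\mathbf y^k)\le S_k$ and $S_{k+1}<(1-\varepsilon)S_k$. The case $k=0$, together with (A.9), gives $S_0\le c\,\mathcal E_0/\varepsilon$.

Every observation has weight at least $1/n$ in $S$, so $u_k\le(1+\tau)S(f_{k+1},\mathbf y^k)\le(1+\tau)S_k$ for all $k<K$. Therefore

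$$
\sum_{k<K}u_k\le(1+\tau)S_0\sum_{k\ge0}(1-\varepsilon)^k\le c\,\varepsilon^{-2}\mathcal E_0 .
$$

This proves (3.2), and (3.3) follows from (A.1). ∎

**Proof of Corollary 1.** Work on the same event. The function $f_0=\hat f^{(0)}$ minimizes

$$
Q(f)=\omega\,\mathbb LW_f^++\mathbb UW_f^-+\lambda J(f),
$$

which differs from $R_\omega(f)$ by a term free of $f$. Also, $\mathcal E(f^*)\le3\delta_n^2/2$. By (A.2),

$$
\big|Q(f)-\mathbb U\{(\omega/\pi)pW_f^++W_f^-\}-\lambda J(f)\big|\le(\omega/\tau_0)\gamma\,\mathcal E(f). \tag{A.10}
$$

For (a), combine (A.10) with Lemma 1(a), (A.1) and (A.2) to obtain

$$
|Q(f)-\lambda J(f)|\le c\,e_V(f)^{\bar\beta}+c\gamma\,\mathcal E(f),
$$

with $c$ independent of $\gamma$. Then $Q(f_0)\le Q(f^*)$ implies $\mathcal E(f_0)\le c\max\{e_V(f_0),\delta_n^2\}^{\bar\beta}+c\gamma\,\mathcal E(f_0)$. For small $\gamma$, the last term is absorbed into the left side.

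For (b), take $\omega=2\pi$ in (A.10). For small $\gamma$, Lemma 1(b) and (A.2) give $\mathcal E(f)/2\le Q(f)+\delta_n^2\le3\mathcal E(f)$. Hence $\mathcal E(f_0)\le6\mathcal E(f^*)\le9\delta_n^2$.

In each case, (3.2) and (A.1) complete the proof. ∎
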